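# THE FDR–FNR FRONTIER UNDER ARBITRARY GAUSSIAN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the optimal trade-off between the false discovery rate and the false non-discovery rate in the two-group Gaussian location model with an arbitrary known nonsingular correlation matrix. Earlier evaluations required asymptotic independence in spectral norm (Nie and Wu) or one equicorrelated factor (Petkov). The optimum over all randomized procedures is the convex envelope of a curve determined by one law on $[0,1]$, that of the posterior null probability of a randomly chosen hypothesis. This holds uniformly over all correlation matrices, up to an error and a shift of the signal strength that are both $O(n^{-1/50})$. The value is attained, with finite-sample FDR control, by a rule that draws its number of rejections before seeing the data. The shift can be dropped on average over the signal strength, and at every signal strength under total positivity. A rank-one example shows that it cannot be dropped in general. We deduce exact limits for models with $o(n)$ factors and arbitrary loadings, and for stationary noise without any mixing condition. For homoscedastic factor models with a nontrivial frontier, the loss from not observing the factors has the order of the effective number of factors divided by $n$, up to a vanishing error. It therefore disappears if and only if that number is $o(n)$.

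*2020 Mathematics Subject Classification.* Primary 62J15; Secondary 62C25, 62B10.

## 1. Introduction

The false discovery rate (FDR) of Benjamini and Hochberg [4] and the false non-discovery rate (FNR) of Genovese and Wasserman [8] are expectations of ratios. Their marginal versions, mFDR and mFNR, are ratios of expectations. The marginal problem is solved under any dependence by comparing each posterior null probability with a fixed cutoff [20]. The FDR–FNR problem is harder, because a procedure can exploit fluctuations in its own denominators.

For independent statistics, Nie and Wu proved that the limiting FDR–FNR frontier is the greatest convex minorant of the marginal one [15, Theorem 1]. They extended this to Gaussian covariances with $\|\Sigma_n-\sigma^2I_n\|_{\rm op}\to0$ [15, Theorem 24]. Petkov [17, Theorem 2.2] then treated a strongly dependent family. Under equicorrelation $\rho$ and signal strength $\mu$, he showed that the limit is the independent frontier with signal $\mu/\sqrt{1-\rho}$. He left open both multiple factors and broad classes of dependent laws.

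Both of these dependent models are asymptotically reducible to independent ones. A general covariance matrix offers no such reduction, and its posterior can undergo phase transitions. This paper treats all covariance matrices of bounded average variance. No sparsity, symmetry, mixing, or bound on the extreme eigenvalues is assumed.

**Contributions and novelty.** There are three groups of results.

(i) **The frontier for every covariance.** The convex-minorant formula holds uniformly in the covariance, up to a polynomially small error and shift in $\mu$. A two-count rule attains it and controls FDR for every $n$ (Theorem 2.3(a)).

(ii) **The role of the shift.** No shift is needed on average over $\mu$, or at any $\mu$ when the noise is totally positive after sign changes (Theorem 2.3(b),(c)). For every $\mu$ and every nontrivial level, however, there are covariances for which the unshifted formula fails (Theorem 9.1).

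(iii) **Exact limits and the price of hidden factors.** We evaluate the limit at every $\mu$ for $o(n)$ factors with arbitrary loadings, over independent heteroscedastic or stationary noise (Theorem 8.1). This contains the Gaussian limits of [15] and [17]. Bounds of matching order in the effective number of factors show exactly how far Petkov's conclusion extends among homoscedastic factor models (Theorem 8.2).

The proof has two steps. First, $o(n)$ nats of arbitrary side information are worth no more than a small increase in $\mu$. Second, by transportation inequalities, $o(n)$ nats suffice to simulate the experiment conditioned on any event of probability at least $n^{-2}$. Hence no such event can make testing much easier than it is on average at a slightly larger signal. This controls the empirical distribution of the posterior null probabilities, and with it both random ratios.

**Relation to prior work.** Sorting and convexification come from [15] and are also used in [17]. Xie, Cai, Maris and Li [20] compare the marginal and non-marginal criteria under short-range dependence. Heller and Rosset [12] find finite-$n$ policies with data-dependent cutoffs that maximize expected true discoveries under general dependence. Ahn, Lin and Mei [2] derive limiting power curves heuristically for regression with Gaussian design. Ghosh and Chakrabarti [9] show that observing a single factor brings no first-order gain for sparse signals under additive loss.

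The closest antecedent of our concentration step is due to Barbier and Panchenko [3]. They prove concentration of all multioverlaps in exchangeable Bayesian models, after adding side observations and averaging over their parameters. We need a quantitative statement for the unperturbed posterior and a fixed arbitrary covariance, and we obtain it by another method.

The use of concentration for strong converses goes back to [1], and its transportation form to Marton [14]. Section 4 rests on the I–MMSE identity [10] and is close in spirit to [6]. Section 7 sums covariances signed by the FKG inequality, as in [5]. Section 9 uses Slepian–Wolf random binning [18] at the critical rate.

## 2. Model, loss functions, and the marginal curve

Fix $\pi_1\in(0,1)$, put $\pi_0=1-\pi_1$, and let $n\ge2$. Let $\Theta$ have $n$ independent Bernoulli$(\pi_1)$ coordinates, and let $Z\sim N(0,I_n)$ be independent of $\Theta$. The observation is
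$$X=\mu\Theta+\Sigma^{1/2}Z,\qquad \mu\ge0,\qquad \Sigma\in\mathcal C_n:=\{\Sigma\succ0:\operatorname{tr}\Sigma\le n\}.\tag{2.1}$$
The class $\mathcal C_n$ contains every nonsingular correlation matrix. Any sequence with $\operatorname{tr}\Sigma_n=O(n)$ is brought into it by rescaling $X$. All parameters are known.

For a randomized procedure $\delta$ with values in $\{0,1\}^n$, put
$$R=\sum_i\delta_i,\qquad V=\sum_i(1-\Theta_i)\delta_i,\qquad S=n-R,\qquad U=\sum_i\Theta_i(1-\delta_i).$$
The risks are $\mathrm{FDR}=\mathbb E[V/(R\vee1)]$ and $\mathrm{FNR}=\mathbb E[U/(S\vee1)]$. The marginal risks are $\mathrm{mFDR}=\mathbb EV/\mathbb ER$ and $\mathrm{mFNR}=\mathbb EU/\mathbb ES$, with $0/0=0$. Define
$$\mathrm{OPT}_n(\alpha;\mu,\Sigma)=\inf\{\mathrm{FNR}(\delta):\mathrm{FDR}(\delta)\le\alpha\}.$$

Let $W_i=\mathbb P(\Theta_i=0\mid X)$. Every $W_i$ is positive, so only the reject-none rule is feasible at $\alpha=0$. From now on $\alpha\in(0,1]$. Let $\widehat\Lambda$ be the empirical distribution of $W_1,\dots,W_n$, and set
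$$\Lambda_{\mu,\Sigma}=\mathbb E\widehat\Lambda,\qquad m_\Sigma(\mu)=\frac1n\sum_i\mathbb E[W_i(1-W_i)]\in[0,\tfrac14].$$
Thus $m_\Sigma$ is the minimum mean squared error per label.

**Definition 2.1 (Convexified marginal frontier).** For a law $\Lambda$ on $[0,1]$ with quantile function $Q_\Lambda$, let
$$q_\Lambda(p)=\frac1p\int_0^pQ_\Lambda,\qquad r_\Lambda(p)=\frac1{1-p}\int_p^1(1-Q_\Lambda),\qquad q_\Lambda(0)=r_\Lambda(1)=0,$$
and
$$B_\Lambda(\alpha)=\inf\{\mathbb E\,r_\Lambda(\mathsf p):\mathbb E\,q_\Lambda(\mathsf p)\le\alpha\},$$
where $\mathsf p$ ranges over finitely supported random variables in $[0,1]$.

We abbreviate the subscript $\Lambda_{\mu,\Sigma}$ to $\mu,\Sigma$. The pair $(q_{\mu,\Sigma}(p),r_{\mu,\Sigma}(p))$ gives the marginal risks of a fixed cutoff on the $W_i$, with ties randomized, whose expected rejection fraction is $p$. By Lemma 3.1 below, $B_{\mu,\Sigma}$ is the greatest convex minorant of the optimal mFDR–mFNR curve.

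For $\Sigma=\sigma^2I_n$ the law depends only on $a=\mu/\sigma$, and we write $\Lambda_a,q_a,r_a,B_a$. This $B_a$ is the frontier of [17, Definition 2.1], with the curve indexed by rejection fraction instead of threshold.

**Definition 2.2 (Two-count rule).** Let $\delta^{[k]}$ reject the $k$ hypotheses with smallest $W_i$, breaking ties by index. Draw $k\in\{0,\dots,n\}$ independently of the data and apply $\delta^{[k]}$. Choose the law of $k$ to minimize FNR subject to $\mathrm{FDR}\le\alpha$, and call the minimum $\mathrm{FIX}_n(\alpha;\mu,\Sigma)$.

This is a feasible linear program on a simplex with one further constraint, so two values of $k$ suffice. The rule controls FDR for every $n$.

**Theorem 2.3 (Frontier under arbitrary Gaussian dependence).** Fix $\alpha\in(0,1]$ and a compact interval $J\subset(0,\infty)$. Put $\eta=n^{-1/50}$ and $h=\eta^5=n^{-1/10}$. There is a constant $C=C(\alpha,J)$ such that the following hold for every $n\ge2$, every $\Sigma\in\mathcal C_n$ and every $\mu\in J$.

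(a) The frontier satisfies
$$B_{\mu+\eta,\Sigma}(\alpha)-C\eta\le\mathrm{OPT}_n(\alpha;\mu,\Sigma)\le\mathrm{FIX}_n(\alpha;\mu,\Sigma)\le B_{(\mu-\eta)_+,\Sigma}(\alpha)+C\eta.\tag{2.2}$$

(b) Put $\Delta(\mu)=m_\Sigma(\mu)-m_\Sigma(\mu+h)$ and
$$\mathcal E(\mu)=|\mathrm{OPT}_n(\alpha;\mu,\Sigma)-B_{\mu,\Sigma}(\alpha)|+|\mathrm{FIX}_n(\alpha;\mu,\Sigma)-B_{\mu,\Sigma}(\alpha)|.$$
Then
$$\mathcal E(\mu)\le C\{\eta+\Delta(\mu)^{1/4}\},\qquad\int_J\mathcal E(u)\,du\le C\eta.\tag{2.3}$$

(c) Suppose there are signs $e_i\in\{-1,1\}$ with $e_ie_j(\Sigma^{-1})_{ij}\le0$ for all $i\ne j$. Then $\mathcal E(\mu)\le Cn^{-1/80}$.

With all signs equal, the condition in (c) is multivariate total positivity of order two [13]. With general signs it includes every one-factor model and every Gaussian graphical model on a tree.

**Corollary 2.4 (Limiting value).** Let $\Sigma_n\in\mathcal C_n$, and suppose that $\Lambda_{\mu,\Sigma_n}$ converges weakly to a law $\Lambda^\mu$ for each $\mu>0$. Then, for all $\mu$ outside a countable set,
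$$\lim_{n\to\infty}\mathrm{OPT}_n(\alpha;\mu,\Sigma_n)=B_{\Lambda^\mu}(\alpha)\qquad\text{for every }\alpha\in(0,1].$$
Every sequence $\Sigma_n\in\mathcal C_n$ has a subsequence satisfying the hypothesis.

*Remark 2.5 (Scope).* The theorem reduces the optimization over all procedures to the one-dimensional law $\Lambda_{\mu,\Sigma}$. It gives no closed form for that law for a general matrix. Section 8 identifies the limiting frontier for several classes. The exponents have not been optimized.

## 3. Gain functions and convex-envelope geometry

For a law $\Lambda$ on $[0,1]$, for $p,t\in[0,1]$ and for $\kappa\ge0$, put
$$A_\Lambda(p)=\int_0^pQ_\Lambda,\qquad G_\Lambda(t)=\int(t-w)_+\,\Lambda(dw),\qquad H_\Lambda(\kappa)=\inf_p\{r_\Lambda(p)+\kappa q_\Lambda(p)\}.$$
Since $tp-A_\Lambda(p)=\int_0^p(t-Q_\Lambda)$,
$$A_\Lambda(p)=\max_{t\in[0,1]}\{tp-G_\Lambda(t)\}.\tag{3.1}$$
For $0<p<1$ the maximum is attained at $t=Q_\Lambda(p)$, and
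$$q_\Lambda(p)=\frac{A_\Lambda(p)}p,\qquad r_\Lambda(p)=1-\frac{A_\Lambda(1)-A_\Lambda(p)}{1-p}.\tag{3.2}$$
Among laws with the same mean, a larger gain function $G$ therefore gives smaller $q$, $r$ and $B$. Each gain function vanishes at zero and has slope in $[0,1]$, so the difference of two is 1-Lipschitz. Also,
$$\int_0^1G_{\mu,\Sigma}(t)\,dt=\frac1{2n}\sum_i\mathbb E(1-W_i)^2=\frac{\pi_1-m_\Sigma(\mu)}2.\tag{3.3}$$

Let $g_t(\theta,\delta)=n^{-1}\sum_i\delta_i(t-1+\theta_i)$. For any observation $O$ jointly distributed with $\Theta$, define
$$G(t\mid O)=\frac1n\sum_i\mathbb E\big(t-\mathbb P(\Theta_i=0\mid O)\big)_+=\max_\delta\mathbb E\,g_t(\Theta,\delta),\tag{3.4}$$
where the maximum is over procedures based on $O$. Then $G(t\mid X)=G_{\mu,\Sigma}(t)$, and degrading the observation cannot increase the gain. A smaller signal can be simulated by adding Gaussian noise and rescaling. Hence $G_{\mu,\Sigma}$ is nondecreasing in $\mu$, while $B_{\mu,\Sigma}$ and $m_\Sigma$ are nonincreasing.

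**Lemma 3.1 (Sorting).** Every procedure satisfies the following.

(i) $\mathrm{FNR}+\kappa\,\mathrm{FDR}\ge\mathbb EH_{\widehat\Lambda}(\kappa)$ for all $\kappa\ge0$.

(ii) With $p=\mathbb ER/n$, one has $\mathrm{mFDR}\ge q_{\mu,\Sigma}(p)$ and $\mathrm{mFNR}\ge r_{\mu,\Sigma}(p)$.

Moreover, $\delta^{[k]}$ minimizes both risks among procedures with $R\equiv k$. Part (i) holds for any observation and its posterior null probabilities.

*Proof.* We have $\mathbb E[V\mid X,\delta]=\sum_i\delta_iW_i\ge nA_{\widehat\Lambda}(R/n)$, with equality for sorted rules. Furthermore,
$$\mathbb E[U\mid X,\delta]=S-nA_{\widehat\Lambda}(1)+\mathbb E[V\mid X,\delta].$$
With (3.2), this proves (i) and the assertion about $\delta^{[k]}$. For (ii), note that $tp-\mathbb EV/n=\mathbb Eg_t\le G_{\mu,\Sigma}(t)$ for every $t$. Thus $\mathbb EV/n\ge A_{\mu,\Sigma}(p)$, while $\mathbb EU/n=\pi_1-p+\mathbb EV/n$. □

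**Lemma 3.2 (Supporting lines).** Let $\mathcal K\subset[0,1]^2$ be convex and contain a point with first coordinate zero. For $\alpha>0$,
$$\inf\{r:(q,r)\in\mathcal K,\ q\le\alpha\}=\max_{0\le\kappa\le1/\alpha}\Big\{\inf_{\mathcal K}(r+\kappa q)-\kappa\alpha\Big\}.$$
In particular, $B_\Lambda(\alpha)=\max_{0\le\kappa\le1/\alpha}\{H_\Lambda(\kappa)-\kappa\alpha\}$.

*Proof.* The inequality $\ge$ is immediate. The left side defines a convex nonincreasing function $v:[0,\infty)\to[0,1]$. Let $-\kappa\le0$ be a subgradient at $\alpha$. Then $\kappa\alpha\le v(0)-v(\alpha)\le1$, and $r\ge v(q)\ge v(\alpha)-\kappa(q-\alpha)$ on $\mathcal K$. □

**Lemma 3.3 (Perturbation of the envelope).** Suppose $A_\Lambda\le A_{\Lambda'}+\varepsilon$ on $[0,1]$ and $|A_\Lambda(1)-A_{\Lambda'}(1)|\le\varepsilon$. Then
$$H_\Lambda(\kappa)\le H_{\Lambda'}(\kappa)+3(1+\kappa)\sqrt\varepsilon,\qquad B_\Lambda(\alpha)\le B_{\Lambda'}(\alpha)+6\sqrt\varepsilon/\alpha.$$
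If $\varepsilon\ge1/n$, both bounds remain true when the fractions used in $H_\Lambda$ and $B_\Lambda$ are restricted to $\{0,1/n,\dots,1\}$.

*Proof.* We may assume $0<\varepsilon<1$. Write $f_\Lambda=r_\Lambda+\kappa q_\Lambda$ and fix $p$. If $p\le2\sqrt\varepsilon$, then
$$f_{\Lambda'}(p)\ge\int_p^1(1-Q_{\Lambda'})\ge1-A_{\Lambda'}(1)-p\ge f_\Lambda(0)-3\sqrt\varepsilon.$$
If $p\ge1-2\sqrt\varepsilon$, then $f_{\Lambda'}(p)\ge\kappa A_{\Lambda'}(p)\ge f_\Lambda(1)-3\kappa\sqrt\varepsilon$.

In the remaining case, (3.2) gives $f_\Lambda(p)\le f_{\Lambda'}(p)+(1+\kappa)\sqrt\varepsilon$. Almost everywhere, $|q_\Lambda'(x)|\le1/x$ and $|r_\Lambda'(x)|\le1/(1-x)$. When $1/n\le\varepsilon$, moving $p$ to the nearest grid point therefore costs at most a further $(1+\kappa)\sqrt\varepsilon$. This proves the bounds on $H$, and Lemma 3.2 gives those on $B$. □

By (3.1), the first hypothesis of Lemma 3.3 follows from $G_{\Lambda'}\le G_\Lambda+\varepsilon$. Weak convergence of laws implies uniform convergence of their gain functions. Thus $H_\Lambda(\kappa)$ and $B_\Lambda(\alpha)$ are weakly continuous in $\Lambda$.

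## 4. The experiment with side information

We use the I–MMSE identity [10]. For a bounded random vector $\xi$ and an independent $N\sim N(0,I_n)$,
$$I(\xi;\sqrt s\,\xi+N)=\frac12\int_0^s\mathbb E\big\|\xi-\mathbb E[\xi\mid\sqrt u\,\xi+N]\big\|^2\,du.\tag{4.1}$$

**Lemma 4.1 (Exchanging information for signal).** Let $X$ follow (2.1), let $\mu'>\mu>0$, and let $T$ be any random vector jointly distributed with $(\Theta,X)$. For every $t\in[0,1]$,
$$G(t\mid X,T)\le G_{\mu',\Sigma}(t)+\left(\frac{I(\Theta;T\mid X)}{2n(\mu'^2-\mu^2)}\right)^{1/4}.$$

*Proof.* Put $s=\mu'^2-\mu^2$ and $\iota=I(\Theta;T\mid X)$. Take $N\sim N(0,I_n)$ independent of $(\Theta,X,T)$, and define
$$Y_u=\sqrt u\,\Sigma^{-1/2}\Theta+N,\qquad D_u=\mathbb E[\Theta\mid X,T,Y_u]-\mathbb E[\Theta\mid X,Y_u],\qquad M_u=\mathbb E[D_uD_u^{\mathsf T}].$$
Apply (4.1) conditionally on $X$ and conditionally on $(X,T)$, and subtract. Orthogonality of conditional expectations and the chain rule give
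$$\frac12\int_0^s\operatorname{tr}(\Sigma^{-1}M_u)\,du=I(\Theta;Y_s\mid X)-I(\Theta;Y_s\mid X,T)=\iota-I(\Theta;T\mid X,Y_s)\le\iota.$$
Choose $u\in[0,s]$ with $\operatorname{tr}(\Sigma^{-1}M_u)\le2\iota/s$.

For each $x\in\mathbb R^n$, the variable $x^{\mathsf T}D_u$ is an orthogonal projection in $L^2$ of $x^{\mathsf T}(\Theta-\mathbb E\Theta)$. The labels are independent, so $M_u\preceq\operatorname{Cov}(\Theta)\preceq I_n/4$. Cauchy–Schwarz for the matrices $\Sigma^{-1/2}M_u^{1/2}$ and $\Sigma^{1/2}M_u^{1/2}$ now yields
$$(\operatorname{tr}M_u)^2\le\operatorname{tr}(\Sigma^{-1}M_u)\operatorname{tr}(\Sigma M_u)\le\frac{2\iota}s\cdot\frac n4.$$
By (3.4) and the Lipschitz property of the positive part,
$$G(t\mid X,T)\le G(t\mid X,T,Y_u)\le G(t\mid X,Y_u)+(\operatorname{tr}M_u/n)^{1/2}.$$

Finally, $\mu X+\sqrt u\,\Sigma^{1/2}Y_u$ is sufficient for $\Theta$ in the experiment $(X,Y_u)$. Its conditional law is $N((\mu^2+u)\Theta,(\mu^2+u)\Sigma)$. Hence $G(t\mid X,Y_u)=G_{\sqrt{\mu^2+u},\Sigma}(t)\le G_{\mu',\Sigma}(t)$. □

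For positive definite $\Sigma$ and $\Gamma$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$. Define the symmetric quantity
$$\mathsf d(\Sigma,\Gamma)=\frac1n\sum_j|\log\lambda_j|.$$

**Proposition 4.2 (Comparison of covariances).** For $\Sigma\in\mathcal C_n$, $\Gamma\succ0$ and $\mu'>\mu>0$,
$$B_{\mu',\Sigma}(\alpha)\le B_{\mu,\Gamma}(\alpha)+\frac6\alpha\left(\frac{\mathsf d(\Sigma,\Gamma)}{4(\mu'^2-\mu^2)}\right)^{1/8}.$$

*Proof.* In the spectral decomposition of $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$, replace each $\lambda_j$ by $\lambda_j\wedge1$. Multiply on both sides by $\Gamma^{1/2}$. The resulting matrix $\Gamma_0$ satisfies $\Gamma_0\preceq\Gamma$ and $\Gamma_0\preceq\Sigma$.

Write $X=\mu\Theta+\xi+T$, with independent noises $\xi\sim N(0,\Gamma_0)$ and $T\sim N(0,\Sigma-\Gamma_0)$. From $X-T$ one can simulate the experiment $(\mu,\Gamma)$, so $G_{\mu,\Gamma}\le G(\cdot\mid X,T)$. Since $T$ is independent of $\Theta$,
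$$I(\Theta;T\mid X)\le I(T;\Theta,X)=I(T;X\mid\Theta)=\frac12\log\frac{\det\Sigma}{\det\Gamma_0}\le\frac n2\,\mathsf d(\Sigma,\Gamma).$$
Apply Lemmas 4.1 and 3.3. □

## 5. Universal converse

Write $\mathrm{KL}$ for relative entropy, $\mathrm{Ent}$ for Shannon entropy, and $\gamma=N(0,I_n)$. We need two transportation inequalities.

- Marton [14]: any law $\nu$ on $\{0,1\}^n$ can be coupled to a product law $\nu_0$ with expected Hamming distance at most $\{n\,\mathrm{KL}(\nu\|\nu_0)/2\}^{1/2}$.
- Talagrand [19]: any law $\nu$ on $\mathbb R^n$ can be coupled to $\gamma$ with expected squared distance at most $2\,\mathrm{KL}(\nu\|\gamma)$.

The second implies that the mean $\bar\nu$ of $\nu$ satisfies $\|\bar\nu\|^2\le2\,\mathrm{KL}(\nu\|\gamma)$. The translate $\nu_x$ of $\nu$ by $x$ therefore obeys
$$\mathrm{KL}(\nu_x\|\gamma)=\mathrm{KL}(\nu\|\gamma)+x^{\mathsf T}\bar\nu+\tfrac12\|x\|^2\le2\,\mathrm{KL}(\nu\|\gamma)+\|x\|^2.\tag{5.1}$$

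In Sections 5–7, $\mu\in J$ and $\Sigma\in\mathcal C_n$. Constants depend only on $\alpha$ and $J$.

**Proposition 5.1 (One-sided concentration).** Let $\widehat\Lambda$ be computed at signal $\mu$, and put
$$\varepsilon_+=\sup_{t\in[0,1]}\{G_{\widehat\Lambda}(t)-G_{\mu+h,\Sigma}(t)\}\in[0,1].$$
Then $\mathbb E\varepsilon_+\le C\eta^4$.

*Proof.* Fix $t$. We first show that every event $\mathcal A$ determined by $X$, with $\mathbb P(\mathcal A)\ge n^{-2}$, satisfies
$$\mathbb E[G_{\widehat\Lambda}(t)\mid\mathcal A]\le G_{\mu+h,\Sigma}(t)+C_0\eta^4.\tag{5.2}$$

*Step 1: coupling.* Put $\mu_1=\mu+h/2$ and $\tau^2=\mu_1^2/\mu^2-1\ge h/\mu$. With a further independent vector $\zeta\sim\gamma$, realize the observation as
$$X=\frac\mu{\mu_1}\big\{\mu_1\Theta+\Sigma^{1/2}(Z+\tau\zeta)\big\}.\tag{5.3}$$
Let $(\Theta',Z',\zeta')$ have the law of $(\Theta,Z,\zeta)$ conditioned on $\mathcal A$. Its relative entropy with respect to the unconditioned law is $\log(1/\mathbb P(\mathcal A))\le2\log n$. By the chain rule, the same bound holds for each of the three terms belonging to $\Theta'$, to $Z'$ given $\Theta'$, and to $\zeta'$ given $(\Theta',Z')$.

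Couple $\Theta$ and $\Theta'$ by Marton's inequality. Given this pair, couple $Z\sim\gamma$ with the law of $Z'$ given $\Theta'$ by Talagrand's inequality. Given $\Upsilon=(\Theta,Z,\Theta',Z')$, draw $\zeta'$ from its law given $(\Theta',Z')$. Then $(\Theta,Z)$ has its original product law, the primed triple has the conditioned law, and
$$\mathbb E\|\Theta'-\Theta\|_1\le\sqrt{n\log n},\qquad\mathbb E\|Z'-Z\|^2\le4\log n.\tag{5.4}$$

*Step 2: simulation.* Define
$$X^+=\mu_1\Theta+\Sigma^{1/2}Z,\qquad T_1=\Theta'-\Theta,\qquad T_2=\zeta'+(Z'-Z)/\tau,\qquad T=(T_1,T_2).$$
The pair $(\Theta,X^+)$ follows (2.1) at signal $\mu_1$. The primed version of (5.3) equals
$$X'=\frac\mu{\mu_1}\big\{X^++\mu_1T_1+\tau\Sigma^{1/2}T_2\big\},$$
so it is a function of $(X^+,T)$.

*Step 3: information cost.* Compare the law of $T_1$ with the law on $\{-1,0,1\}^n$ proportional to $n^{-\|x\|_1}$. Its normalizing constant is $(1+2/n)^n\le e^2$. Hence
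$$\mathrm{Ent}(T_1)\le2+(\log n)\,\mathbb E\|T_1\|_1.$$
The variables $\Theta$, $X^+$ and $T_1$ are functions of $\Upsilon$. Data processing and the variational upper bound on mutual information give
$$I(\Theta;T\mid X^+)\le I(\Upsilon;T)\le\mathrm{Ent}(T_1)+\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(T_2\mid\Upsilon)\,\|\,\gamma\big).$$
By (5.1) and (5.4), the last term is at most $4(1+\tau^{-2})\log n$. Since $\tau^{-2}\le\mu n^{1/10}$,
$$I(\Theta;T\mid X^+)\le C\sqrt n\,(\log n)^{3/2}.\tag{5.5}$$

*Step 4: comparison of gains.* Let $\delta$ be the deterministic rule $\delta_i=\mathbf 1\{W_i<t\}$ at signal $\mu$. It satisfies $\mathbb E[g_t(\Theta,\delta(X))\mid X]=G_{\widehat\Lambda}(t)$. Therefore
$$\begin{aligned}\mathbb E[G_{\widehat\Lambda}(t)\mid\mathcal A]=\mathbb E\,g_t(\Theta',\delta(X'))&\le\mathbb E\,g_t(\Theta,\delta(X'))+\sqrt{(\log n)/n}\\&\le G(t\mid X^+,T)+\sqrt{(\log n)/n}.\end{aligned}$$
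Apply Lemma 4.1 to the signals $\mu_1<\mu+h$, whose squares differ by at least $\mu h$. By (5.5), its error term is at most $Cn^{-1/10}(\log n)^{3/8}\le C'n^{-2/25}=C'\eta^4$. This proves (5.2).

*Step 5: all cutoffs.* The event $\{G_{\widehat\Lambda}(t)>G_{\mu+h,\Sigma}(t)+C_0\eta^4\}$ has probability less than $n^{-2}$, since otherwise it would violate (5.2). Take a union bound over $t\in\{1/n,\dots,1\}$ and use the Lipschitz property. With probability at least $1-1/n$, we obtain $\varepsilon_+\le C_0\eta^4+1/n$. Since $\varepsilon_+\le1$, the claim follows. □

**Proposition 5.2 (Lower bound).** One has
$$\mathrm{OPT}_n(\alpha;\mu,\Sigma)\ge B_{\mu+h,\Sigma}(\alpha)-C\eta^2.$$

*Proof.* Put $\varepsilon=\varepsilon_++|A_{\widehat\Lambda}(1)-\pi_0|$. The quantity $A_{\widehat\Lambda}(1)$ is the posterior mean of the fraction of nulls, so $\mathbb E|A_{\widehat\Lambda}(1)-\pi_0|\le n^{-1/2}$. Thus $\mathbb E\varepsilon\le C\eta^4$.

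Apply Lemma 3.3 with $\Lambda=\Lambda_{\mu+h,\Sigma}$ and $\Lambda'=\widehat\Lambda$. By Lemma 3.1(i) and Jensen's inequality, every procedure with $\mathrm{FDR}\le\alpha$ satisfies
$$\mathrm{FNR}+\kappa\alpha\ge\mathbb EH_{\widehat\Lambda}(\kappa)\ge H_{\mu+h,\Sigma}(\kappa)-3(1+\kappa)\sqrt{\mathbb E\varepsilon}.$$
Choose $\kappa\le1/\alpha$ by Lemma 3.2. □

## 6. The two-count procedure

The integral identity (3.3) converts the one-sided estimate into an estimate in the other direction.

**Proposition 6.1 (Upper bound).** One has
$$B_{\mu,\Sigma}(\alpha)\le\mathrm{FIX}_n(\alpha;\mu,\Sigma)\le B_{\mu+h,\Sigma}(\alpha)+C\{\eta+\Delta(\mu)^{1/4}\}.$$

*Proof.* The denominators of $\delta^{[k]}$ are deterministic, so its risks equal its marginal risks. Lemma 3.1(ii) gives the first inequality.

For the second, put $f=G_{\mu+h,\Sigma}-G_{\widehat\Lambda}$ and $\varepsilon_-=\sup f\ge0$. The function $f$ is 1-Lipschitz, vanishes at zero, and is bounded below by $-\varepsilon_+$. Integrating over the interval of length $\varepsilon_-$ to the left of a maximizer gives
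$$\frac{\varepsilon_-^2}2\le\int_0^1f_+\le\int_0^1f+\varepsilon_+.$$
By (3.3), $\mathbb E\int_0^1f=\Delta(\mu)/2$. Proposition 5.1 then yields
$$\mathbb E\varepsilon_-^2\le\Delta(\mu)+C\eta^4.\tag{6.1}$$

Let $\overline\Lambda$ be the empirical law of the expected order statistics $\mathbb EW_{(1)},\dots,\mathbb EW_{(n)}$. It has mean $\pi_0$, and (3.1) gives
$$A_{\overline\Lambda}=\mathbb EA_{\widehat\Lambda}\le A_{\mu+h,\Sigma}+\mathbb E\varepsilon_-.$$
The risks of $\delta^{[k]}$ are exactly $(q_{\overline\Lambda}(k/n),r_{\overline\Lambda}(k/n))$. Apply the grid version of Lemma 3.3 with $\varepsilon=\mathbb E\varepsilon_-+1/n$, and use (6.1). □

*Proof of Theorem 2.3(a) and (b).* By Propositions 5.2 and 6.1 and monotonicity, the three numbers $\mathrm{OPT}_n$, $\mathrm{FIX}_n$ and $B_{\mu,\Sigma}(\alpha)$ lie in
$$\big[B_{\mu+h,\Sigma}(\alpha)-C\eta^2,\ \ B_{\mu+h,\Sigma}(\alpha)+C\{\eta+\Delta(\mu)^{1/4}\}\big].$$
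This is the first bound in (2.3). Since $0\le m_\Sigma\le1/4$, we have $\int_J\Delta\le h/4$. Hölder's inequality gives the second bound.

The lower bound in (2.2) follows from Proposition 5.2 and $h\le\eta$. For the upper bound we may assume $\eta\le\frac12\min J$, since otherwise it holds with a larger $C$. We use the preceding results on the interval $[\frac12\min J,\max J]$.

Let $N=\lfloor\eta^{-4}\rfloor$, so that $Nh\le\eta$. The sum $\sum_{j=1}^N\Delta(\mu-jh)$ telescopes and is at most $1/4$. Some $\mu_*\in[\mu-\eta,\mu]$ therefore has $\Delta(\mu_*)\le\eta^4$.

The value $\mathrm{FIX}_n$ is nonincreasing in the signal. Indeed, $\delta^{[k]}$ is optimal among rules with $k$ rejections, including those that first add noise. Consequently,
$$\mathrm{FIX}_n(\alpha;\mu,\Sigma)\le\mathrm{FIX}_n(\alpha;\mu_*,\Sigma)\le B_{\mu_*+h,\Sigma}(\alpha)+C\eta\le B_{\mu-\eta,\Sigma}(\alpha)+C\eta.\qquad\square$$

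*Proof of Corollary 2.4.* The functions $m_{\Sigma_n}$ converge pointwise to the monotone function $m(\mu)=\int w(1-w)\,\Lambda^\mu(dw)$. For every $\epsilon>0$, we have $\limsup_n\Delta(\mu)\le m(\mu)-m(\mu+\epsilon)$. Hence $\Delta(\mu)\to0$ outside the countable set of discontinuities of $m$. Now use (2.3) and weak continuity of $B_\Lambda(\alpha)$.

For the last assertion, apply Helly's selection theorem and a diagonal argument to the monotone functions $\mu\mapsto G_{\mu,\Sigma_n}(t)$ with $t$ rational. Laws on $[0,1]$ form a weakly compact set and are determined by these values. The selected subsequence therefore converges weakly for every $\mu$. □

## 7. Totally positive dependence

**Proposition 7.1 (A uniform modulus of continuity).** Under the sign condition of Theorem 2.3(c), for all $\mu'>\mu>0$,
$$m_\Sigma(\mu)-m_\Sigma(\mu')\le\frac14\sqrt{\mu'^2/\mu^2-1}.$$

*Proof.* Put $\Omega=\Sigma^{-1}$ and $\Xi_s=s\Theta+\Sigma^{1/2}\mathsf B_s$, where $\mathsf B$ is an independent standard Brownian motion. Given the path up to time $s$, the posterior is proportional to the prior times
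$$\exp\big(\theta^{\mathsf T}\Omega\Xi_s-\tfrac s2\theta^{\mathsf T}\Omega\theta\big).\tag{7.1}$$
This is the posterior of (2.1) at signal $\sqrt s$. Let $K_s$ be its covariance matrix, so that $\mathbb E\operatorname{tr}K_s=nm_\Sigma(\sqrt s)$.

The posterior mean is a bounded martingale. It is also a smooth function of $(s,\Xi_s)$ with spatial Jacobian $K_s\Omega$. By Itô's formula its quadratic variation has rate $K_s\Omega K_s$. This gives the known identity (compare [16])
$$\frac d{ds}\mathbb EK_s=-\mathbb E[K_s\Omega K_s].\tag{7.2}$$
Multiply by $\Omega$, take traces, and integrate. Comparing the posterior mean with the estimator $\Xi_{\mu^2}/\mu^2$ gives
$$\int_{\mu^2}^{\mu'^2}\mathbb E\operatorname{tr}(\Omega K_s\Omega K_s)\,ds\le\mathbb E\operatorname{tr}(\Omega K_{\mu^2})\le n/\mu^2.\tag{7.3}$$

In the variables $e_i\theta_i$, the posterior (7.1) is log-supermodular. The FKG inequality [7] states that increasing functions are nonnegatively correlated under such a law. Hence $e_ie_j(K_s)_{ij}\ge0$. Every entry of $K_s$ has absolute value at most $1/4$, so
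$$\mathbb E\operatorname{tr}K_s^2\le\tfrac14\mathbb E[e^{\mathsf T}K_se]\le\tfrac14\operatorname{Var}(e^{\mathsf T}\Theta)\le n/16.\tag{7.4}$$

Cauchy–Schwarz for $K_s^{1/2}\Omega K_s^{1/2}$ and $K_s$ gives
$$\operatorname{tr}(K_s\Omega K_s)\le\{\operatorname{tr}(\Omega K_s\Omega K_s)\operatorname{tr}K_s^2\}^{1/2}.$$
Integrate the trace of (7.2) and apply Cauchy–Schwarz once more, with (7.3) and (7.4). The result is
$$n\{m_\Sigma(\mu)-m_\Sigma(\mu')\}\le\Big\{\frac n{\mu^2}\cdot\frac{n(\mu'^2-\mu^2)}{16}\Big\}^{1/2}.\qquad\square$$

*Proof of Theorem 2.3(c).* Proposition 7.1 gives $\Delta(\mu)\le C\sqrt h$. Substitute this in (2.3) and use $h^{1/8}=n^{-1/80}$. □

## 8. Exact limits and the price of hidden factors

### 8.1. Independent and stationary reference models

**Theorem 8.1 (Exact limits).** Let $\Sigma_n,\Gamma_n\in\mathcal C_n$ satisfy $\mathsf d(\Sigma_n,\Gamma_n)\to0$. In each of the following cases,
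$$\lim_{n\to\infty}\mathrm{OPT}_n(\alpha;\mu,\Sigma_n)=\lim_{n\to\infty}\mathrm{FIX}_n(\alpha;\mu,\Sigma_n)=B_{\Lambda^\mu}(\alpha)$$
for every $\mu>0$ and every $\alpha\in(0,1]$.

(a) $\Gamma_n=\operatorname{diag}(\sigma_{n,i}^2)$, and the empirical law of the $\sigma_{n,i}$ converges weakly to a probability law $\nu$ on $(0,\infty)$. Here $\Lambda^\mu=\int\Lambda_{\mu/\sigma}\,\nu(d\sigma)$.

(b) $\Sigma_n\succeq\Gamma_n$, and $\Gamma_n$ is the covariance of $n$ consecutive terms of a centered stationary Gaussian sequence $\xi$ whose spectral measure has a nonzero absolutely continuous part. Here $\Lambda^\mu$ is the law of
$$W_0^\infty=\mathbb P\big(\Theta_0=0\mid\mu\Theta_j+\xi_j^{\rm ac},\ j\in\mathbb Z\big),$$
where $\xi^{\rm ac}$ is a Gaussian sequence, independent of the labels, with that part as its spectral measure.

*Proof.* Fix $\epsilon\in(0,\mu/2)$. Theorem 2.3(a), monotonicity in the signal, and Proposition 4.2 applied in both directions give
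$$\liminf_nB_{\mu+2\epsilon,\Gamma_n}(\alpha)\le\liminf_n\mathrm{OPT}_n\le\limsup_n\mathrm{FIX}_n\le\limsup_nB_{\mu-2\epsilon,\Gamma_n}(\alpha).\tag{8.1}$$

(a) For every $u>0$, the law $\Lambda_{u,\Gamma_n}=n^{-1}\sum_i\Lambda_{u/\sigma_{n,i}}$ converges weakly to $\Lambda^u$. The limit is weakly continuous in $u$. Let $\epsilon\downarrow0$ in (8.1).

(b) Write $\xi=\xi^{\rm ac}+\xi^{\rm s}$, with independent absolutely continuous and singular components. The noise in $X$ is $(\xi_1,\dots,\xi_n)$ plus an independent Gaussian vector.

For the lower bound, reveal that vector, $\xi^{\rm s}$, and the whole sequence $(\mu\Theta_j+\xi_j^{\rm ac})_{j\in\mathbb Z}$. The posterior null probabilities become the translates $W_i^\infty$ of $W_0^\infty$. They form a stationary ergodic sequence, because $\xi^{\rm ac}$ can be realized as a two-sided moving average of independent normals. Their empirical law converges almost surely to $\Lambda^\mu$. Lemma 3.1(i), weak continuity of $H$, and Lemma 3.2 give $\liminf_n\mathrm{OPT}_n\ge B_{\Lambda^\mu}(\alpha)$.

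For the upper bound, put $\widetilde X_j=\mu(\Theta_j-\pi_1)+\xi_j$. Choose a Lebesgue-null set carrying the singular spectrum. Approximate its indicator by trigonometric polynomials in $L^2$ of the spectral measure of $\widetilde X$. The corresponding filters of $\widetilde X$ converge in $L^2$ to $\xi^{\rm s}_j$, because the other components have absolutely continuous spectrum. Thus $\xi^{\rm s}$ is a function of $\widetilde X$, and $\mathbb P(\Theta_0=0\mid\widetilde X)=W_0^\infty$.

Let $\Lambda^{\mu,b}$ be the law of $\mathbb P(\Theta_0=0\mid\widetilde X_{-b},\dots,\widetilde X_b)$. It is weakly continuous in $\mu$, and it converges to $\Lambda^\mu$ as $b\to\infty$ by martingale convergence. Using only such windows in (3.4) gives $G_{u,\Gamma_n}\ge G_{\Lambda^{u,b}}-2b/n$. By Lemma 3.3, the right side of (8.1) is at most $B_{\Lambda^{\mu-2\epsilon,b}}(\alpha)$. Let $\epsilon\downarrow0$ and then $b\to\infty$. □

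Suppose $\Sigma_n=\Gamma_n+L_nL_n^{\mathsf T}\in\mathcal C_n$, where $\Gamma_n\succeq cI_n$ for a fixed $c>0$ and $L_n$ is any $n\times k_n$ matrix. Concavity of the logarithm gives
$$\mathsf d(\Sigma_n,\Gamma_n)\le\frac{k_n}n\log\Big(1+\frac n{ck_n}\Big).$$
The hypothesis on $\mathsf d$ therefore holds whenever $k_n=o(n)$. Petkov's limit is the case $\Gamma_n=(1-\rho)I_n$ and $L_n=\sqrt\rho\,\mathbf 1_n$. The spectral-norm condition of Nie and Wu also implies $\mathsf d(\Sigma_n,\sigma^2I_n)\to0$.

### 8.2. The sharp condition on the factors

Let $\Sigma=\sigma^2I_n+LL^{\mathsf T}\in\mathcal C_n$, with any number of factors. If the factors are observed, the limiting frontier is $B_a$ with $a=\mu/\sigma$. With $\ell_j$ the eigenvalues of $L^{\mathsf T}L$, put
$$P=I_n-\sigma^2\Sigma^{-1},\qquad k_{\rm eff}=\operatorname{tr}P=\sum_j\frac{\ell_j}{\sigma^2+\ell_j}\le\operatorname{rank}L.$$
Note that $0\preceq P\preceq I_n$.

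**Theorem 8.2 (Price of hidden factors).** Fix $\pi_1$, $\mu>0$, $\sigma>0$ and $\alpha\in(0,\pi_0)$ such that
$$g:=\pi_1(1-\alpha/\pi_0)-B_a(\alpha)>0.\tag{8.2}$$
There are $c,C>0$, depending only on these four parameters, such that for all $n$ and all such $\Sigma$,
$$c\,\frac{k_{\rm eff}}n-Cn^{-1/50}\le\mathrm{OPT}_n(\alpha;\mu,\Sigma)-B_a(\alpha)\le C\,\frac{k_{\rm eff}}n+Cn^{-1/50}.$$
In particular, $\mathrm{OPT}_n\to B_a(\alpha)$ if and only if $k_{\rm eff}=o(n)$. In that case the rule of Definition 2.2 also attains $B_a(\alpha)$ when $\delta^{[k]}$ is replaced by the rule rejecting the $k$ largest coordinates of $\Sigma^{-1}(X-\mu\pi_1\mathbf 1_n)$.

Condition (8.2) excludes only the case in which a coin toss between rejecting all and rejecting none already attains $B_a(\alpha)$. Hiding the factors then costs nothing. By [17, Theorem 9.8], the condition holds either at every $\alpha\in(0,\pi_0)$ or at none. The linear statistic in the theorem is a centered form of the innovated transformation [11].

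*Proof.* Put $d=k_{\rm eff}/n$. We may assume $\eta\le\mu/2$.

*Step 1: upper bound.* Work at signal $\mu_-=\mu-\eta$, and put $a_-=\mu_-/\sigma$. Consider
$$\widetilde Y=\sigma\Sigma^{-1}(X-\mu_-\pi_1\mathbf 1_n)+a_-\pi_1\mathbf 1_n=a_-\Theta-a_-P(\Theta-\pi_1\mathbf 1_n)+\sigma\Sigma^{-1/2}Z.\tag{8.3}$$
The Gaussian term has covariance $I_n-P$. Add an independent $N(0,P_{ii})$ variable to $\widetilde Y_i$. The result is $a\Theta_i+\chi_i+N_i$, where $N_i$ is standard normal and independent of $\Theta$, and $\chi_i$ is a function of $\Theta$. Since $\sum_jP_{ij}^2\le P_{ii}$,
$$|\mathbb E[\chi_i\mid\Theta_i]|+\mathbb E[\chi_i^2\mid\Theta_i]\le C(P_{ii}+\eta).$$

Let $\overline\Phi$ and $\phi$ be the standard normal tail function and density. By Taylor's formula, the probability of exceeding $y$ given $\Theta_i$ differs from $\overline\Phi(y-a\Theta_i)$ by at most $C(P_{ii}+\eta)$. For a fixed finite threshold $y$, the marginal risks are thus within $C_y(d+\eta)$ of those in the independent model. For $y=\pm\infty$ they agree exactly.

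The value $B_a(\alpha)$ is attained by mixing two fixed thresholds in $[-\infty,\infty]$ [17, eq. (4.13)]. Apply Lemma 3.1(ii) to each and average. This gives
$$H_{\mu_-,\Sigma}(\kappa)\le B_a(\alpha)+\kappa\alpha+C(1+\kappa)(d+\eta).$$
Lemma 3.2 and Theorem 2.3(a) prove the upper bound.

*Step 2: revealing the other labels.* Work at signal $\mu+h$. When all labels except $\Theta_i$ are revealed, testing $\Theta_i$ is a scalar Gaussian problem with signal
$$(\mu+h)\sqrt{(\Sigma^{-1})_{ii}}=\frac{\mu+h}\sigma\sqrt{1-P_{ii}}\le b_i+\frac h\sigma,\qquad b_i:=a(1-P_{ii}/2)\in[a/2,a].$$
For $b>0$ and $t\in(0,1)$, the scalar gain is
$$G_b(t)=\max_y\{t\pi_1\overline\Phi(y-b)-(1-t)\pi_0\overline\Phi(y)\}.$$
The maximizer is $y_*=b/2+b^{-1}\log\{(1-t)\pi_0/(t\pi_1)\}$. Therefore
$$\partial_bG_b(t)=t\pi_1\phi(y_*-b)\in(0,1),\tag{8.4}$$
and this derivative is jointly continuous in $(b,t)$.

Let $\Lambda^\circ=n^{-1}\sum_i\Lambda_{b_i}$. Conditional Jensen's inequality in each coordinate, together with (8.4), gives $G_{\mu+h,\Sigma}\le G_{\Lambda^\circ}+h/\sigma$. Proposition 5.2 and Lemma 3.3 imply
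$$\mathrm{OPT}_n(\alpha;\mu,\Sigma)\ge B_{\Lambda^\circ}(\alpha)-C\eta.\tag{8.5}$$

*Step 3: strict loss.* The function $\varphi(p)=\pi_1-r_a(p)-(\pi_1/\pi_0)q_a(p)$ is continuous, is at most one, and vanishes at $p=0$ and $p=1$. Choose $p_0\in(0,1/2)$ with $\varphi\le g/4$ outside $[p_0,1-p_0]$.

By (8.4), $G_{\Lambda^\circ}\le G_a$ everywhere. Moreover, $G_{\Lambda^\circ}\le G_a-c_1d$ on the compact interval $[Q_a(p_0),Q_a(1-p_0)]\subset(0,1)$, for a constant $c_1>0$. Equations (3.1) and (3.2) give
$$q_{\Lambda^\circ}\ge q_a,\qquad r_{\Lambda^\circ}\ge r_a+c_1d\,\mathbf 1_{[p_0,1-p_0]}.$$

Let $\mathsf p$ be feasible for $B_{\Lambda^\circ}(\alpha)$. It is also feasible for $B_a(\alpha)$, so $\mathbb Er_a(\mathsf p)\ge B_a(\alpha)$. If $\mathbb Er_a(\mathsf p)\ge B_a(\alpha)+g/2$, then $\mathbb Er_{\Lambda^\circ}(\mathsf p)\ge B_a(\alpha)+gd/2$. Otherwise $\mathbb E\varphi(\mathsf p)\ge g/2$, which forces $\mathbb P(p_0\le\mathsf p\le1-p_0)\ge g/4$. In that case $\mathbb Er_{\Lambda^\circ}(\mathsf p)\ge B_a(\alpha)+c_1gd/4$. With (8.5), this proves the lower bound.

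*Step 4: the linear ranking.* Write $X=\mu\Theta+LF+\sigma Z^\circ$ with independent standard normal vectors $F$ and $Z^\circ$, and put $Y=a\Theta+Z^\circ$. Define $\widetilde Y$ by the first expression in (8.3), with $(\mu,a)$ in place of $(\mu_-,a_-)$. The Gaussian part of $\widetilde Y-Y$ has covariance $P$, so
$$\mathbb E\|\widetilde Y-Y\|^2\le(1+a^2/4)k_{\rm eff}.$$

Given $(Y,F)$, the posterior null probability is $w(Y_i)$, where $w$ is decreasing and $a/4$-Lipschitz. Selecting the top $k$ coordinates of $\widetilde Y$ instead of $Y$ increases the selected sum of the $w(Y_i)$ by at most $2\sum_i|w(Y_i)-w(\widetilde Y_i)|$. The expectation of this bound is $O(n\sqrt d)$.

If $d\to0$, the two risks at $k=\lfloor np\rfloor$ therefore have upper limits at most $q_a(p)$ and $r_a(p)$, for each $p\in[0,1]$. Mix the two fractions optimal for $B_a(\alpha)$, and give vanishing weight to $k=0$ to make the mixture feasible. Its FNR is at most $B_a(\alpha)+o(1)$. □

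Under equicorrelation, the linear statistic orders the hypotheses exactly as $X$ does. Petkov's frontier is thus attained by rejecting a preselected random number of the largest raw observations, with no estimate of the factor.

## 9. A strict gap at a critical signal strength

The next example places the model at a phase transition. With probability bounded away from zero and one, all labels can be recovered, and the statistician can tell when this has happened.

**Theorem 9.1 (The shift cannot be removed).** For every $\pi_1\in(0,1)$, $\mu>0$ and $\alpha\in(0,\pi_0)$, there are $\Sigma_n\in\mathcal C_n$, with $I_n-\Sigma_n$ positive semidefinite of rank at most one, such that
$$\lim_{n\to\infty}\mathrm{OPT}_n(\alpha;\mu,\Sigma_n)=0<\liminf_{n\to\infty}B_{\mu,\Sigma_n}(\alpha).$$

*Proof.* Choose $\beta\in(0,1)$ slightly below $\alpha/\pi_0$, so that
$$\beta\pi_0<\alpha<\beta\pi_0/p_*,\qquad p_*:=\beta+(1-\beta)\pi_1.\tag{9.1}$$
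Let $Y=\mu\Theta+Z$, and write $\varpi(\cdot\mid Y)$ for its product posterior and for the marginals of that posterior. The variable $-\log\varpi(\Theta\mid Y)$ is a sum of i.i.d. terms with positive mean and finite positive variance. Put $b=\lceil n^{1/4}\rceil$. By the central limit theorem, there are positive integers $M=M_n$ for which the events
$$\mathcal G=\{\varpi(\Theta\mid Y)\ge e^b/M\},\qquad\mathcal B=\{\varpi(\Theta\mid Y)\le e^{-b}/M\}$$
have probabilities tending to $1-\beta$ and $\beta$, respectively.

Draw $v$ uniformly from $\{0,\dots,M-1\}^n$, independently of $(\Theta,Y)$, and put $T=v^{\mathsf T}\Theta$. Two distinct binary vectors have the same inner product with $v$ with probability at most $1/M$. For fixed $v$, the variable $T$ takes at most $nM$ values. Information quantities below are computed for fixed $v$, and $\mathbb E_v$ averages over $v$.

*Step 1: recovery on $\mathcal G$.* The list $\mathcal L=\{\theta:\varpi(\theta\mid Y)\ge e^b/M\}$ has at most $Me^{-b}$ elements. It contains $\Theta$ exactly on $\mathcal G$. Say that a collision occurs if some $\theta\in\mathcal L\setminus\{\Theta\}$ has $v^{\mathsf T}\theta=T$. Averaged over $v$, a collision has probability at most $e^{-b}$.

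*Step 2: negligible marginal information on $\mathcal B$.* Let $T^*=T$ on $\mathcal B$ and $T^*=-1$ otherwise. Then
$$\mathrm{Ent}(T^*)\le\log2+\mathbb P(\mathcal B)\log(nM).$$
Fix a set $\mathcal I$ of at most $b$ indices. On $\mathcal B$, the conditional probability given $(Y,\Theta_{\mathcal I})$ of the realized value of $T^*$ is at most
$$\varrho=\sum_{\theta:\,\theta_{\mathcal I}=\Theta_{\mathcal I}}\varpi(\theta_{\mathcal I^c}\mid Y)\,\mathbf 1\{v^{\mathsf T}\theta=T\}.$$
On the same event,
$$\mathbb E_v\varrho\le\varpi(\Theta_{\mathcal I^c}\mid Y)+\frac1M\le\frac1M\Big(1+\frac{e^{-b}}{\varpi(\Theta_{\mathcal I}\mid Y)}\Big).$$
We have $\mathbb E[1/\varpi(\Theta_{\mathcal I}\mid Y)]=2^{|\mathcal I|}\le e^b$. Jensen's inequality and $\log(1+x)\le x$ therefore give
$$\mathbb E_v\,\mathrm{Ent}(T^*\mid Y,\Theta_{\mathcal I})\ge\mathbb P(\mathcal B)\log M-1.$$
It follows that $\mathbb E_vI(\Theta_{\mathcal I};T^*\mid Y)\le1+\log(2n)$.

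The labels are independent given $Y$, so $\sum_{i\in\mathcal I}I(\Theta_i;T^*\mid Y)\le I(\Theta_{\mathcal I};T^*\mid Y)$. Summing over a partition into $\lceil n/b\rceil$ such sets shows that $\mathbb E_v\,n^{-1}\sum_iI(\Theta_i;T^*\mid Y)\to0$.

We can therefore fix deterministic vectors $v=v_n$ for which this average information and the collision probability both tend to zero. Pinsker's inequality then gives
$$\frac1n\sum_i\mathbb E\big|\mathbb P(\Theta_i=0\mid Y,T^*)-\mathbb P(\Theta_i=0\mid Y)\big|\to0.\tag{9.2}$$

*Step 3: Gaussian realization.* Let $T'=nT+Z_0$, with $Z_0$ an independent standard normal variable. Set
$$\Sigma_n^{-1}=I_n+(n/\mu)^2vv^{\mathsf T},\qquad X=\mu^{-1}\Sigma_n(\mu Y+nT'v).$$
Then $X$ is sufficient for $\Theta$ in the experiment $(Y,T')$, and $X\mid\Theta\sim N(\mu\Theta,\Sigma_n)$. The two experiments have the same posteriors and the same attainable risks. The matrix $\Sigma_n$ has the stated form.

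*Step 4: the optimum.* Rounding $T'/n$ recovers $T$ with probability tending to one. If some element of $\mathcal L$ has the recovered inner product, use it as the decision vector. Otherwise reject all hypotheses.

Outside an event of vanishing probability, this rule returns $\Theta$ on $\mathcal G$ and rejects everything on $\mathcal G^c$. Its FNR tends to zero. By the law of large numbers its FDR tends to $\beta\pi_0<\alpha$. Hence $\mathrm{OPT}_n\to0$.

*Step 5: the marginal envelope.* The observation $O=(Y,T^*,\Theta\mathbf 1_{\mathcal B^c})$ determines $(Y,T)$, so $G_{\mu,\Sigma_n}\le G(\cdot\mid O)$. Its posterior null probabilities are $\mathbb P(\Theta_i=0\mid Y,T^*)$ on $\mathcal B$ and $1-\Theta_i$ on $\mathcal B^c$. By (9.2) and the law of large numbers, their average law converges weakly to
$$\Lambda^*=\beta\Lambda_\mu+(1-\beta)\operatorname{Bernoulli}(\pi_0),$$
where $\Lambda_\mu$ is the independent law with $a=\mu$. Thus $\liminf_nB_{\mu,\Sigma_n}(\alpha)\ge B_{\Lambda^*}(\alpha)$.

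The law $\Lambda^*$ gives mass $p_*$ to $[0,1)$, and $q_{\Lambda^*}(p_*)=\beta\pi_0/p_*>\alpha$ by (9.1). Choose $p_1<p_*$ with $q_{\Lambda^*}(p_1)>\alpha$. Then $r_{\Lambda^*}(p_1)>0$. Since $q_{\Lambda^*}$ is nondecreasing, every feasible $\mathsf p$ has $\mathbb P(\mathsf p\ge p_1)\le\alpha/q_{\Lambda^*}(p_1)$. Since $r_{\Lambda^*}$ is nonincreasing,
$$B_{\Lambda^*}(\alpha)\ge r_{\Lambda^*}(p_1)\Big(1-\frac\alpha{q_{\Lambda^*}(p_1)}\Big)>0.\qquad\square$$

## 10. Discussion

Up to a vanishing change of signal strength, Gaussian dependence affects the FDR–FNR frontier only through the law of one posterior null probability. In the same sense, letting the data determine the number of rejections has no asymptotic value. Theorem 9.1 shows that the first statement needs the qualification. It also shows that the distance $\mathsf d$ in Theorem 8.1(a) cannot be replaced by the normalized rank of $\Sigma_n-\Gamma_n$.

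Several questions remain open. We do not know the optimal size of the shift or of the error in (2.2). All parameters are assumed known, whereas [17] also gives a plug-in result for equicorrelation. For a general covariance the $W_i$ are sums over $2^n$ configurations, and no efficient algorithm for them is claimed. The comparison with separable rules in [17, Section 9] is not pursued here.

## AI assistance disclosure

This paper was written by an AI system and has not been peer reviewed. No proof relies on numerical computation.
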